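\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]

\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\V}{\mathcal V}
\newcommand{\Pp}{\mathcal P}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Minimax-robust forecasting from a finite record for sequences with periodically stationary long memory seasonal increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luz and Moklyachuk described minimax linear forecasts of sequences with periodically stationary increments in sixteen classes of spectral densities, assuming that the whole past is observed. We find the minimax mean square error, up to $o(1/n)$, when only $n$ increments are observed. It exceeds its infinite-past value by $n^{-1}\sum_\nu d_\nu^2\sigma(\nu)$, where $\sigma$ is the spectral density of the minimax forecast errors in the least favourable model. In contamination classes and $L_1$-neighbourhoods, $d_\nu$ is the positive part of the nominal memory parameter at the frequency $\nu$. In band classes it is the number nearest to zero between the memory parameters of the two envelopes, and in moment classes it is zero. We assume that the classes are nondegenerate, that the functions defining them are scalar seasonal fractional factors times absolutely continuous positive definite functions, and that the increment coefficients of the functional have a finite first absolute moment. In the vector case three of the sixteen classes require further conditions.
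\end{abstract}

\section{Introduction}

Seasonal integration, long memory \cite{Hosking} and periodic correlation \cite{Gladyshev} often occur together in economic and environmental data. Luz and Moklyachuk \cite{LM} combined them in the model of a sequence with periodically stationary generalized multiple (GM) increments, and studied forecasts of linear functionals of such a sequence.

When the spectral density is only known to belong to a class $\D$, one looks for the estimate with the smallest worst-case error. This formulation is due to Grenander \cite{Grenander}. It was developed by Hosoya \cite{Hosoya}, Vastola and Poor \cite{VP} and Franke \cite{Franke} (see the survey \cite{KP}), and for vector sequences by Moklyachuk and Masyutka \cite{MM}. The main results of \cite{LM}, Theorems 6.1--6.4, give equations for the least favourable density and the minimax estimate in sixteen classes, under a minimality condition. Noisy observations were treated later in \cite{LM2,LM3}. The estimates in \cite{LM,LM2,LM3} use infinitely many observations.

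Under long memory the remote past matters, and for a known density the cost of losing it is well understood. Hosking's formulas \cite{Hosking} show that, for fractional noise of order $d$, a record of length $n$ multiplies the one-step error by $1+d^2/n+o(1/n)$. Inoue \cite{Inoue} proved this for ARFIMA sequences, and Inoue, Kasahara and Pourahmadi \cite{IKP} for vector ARFIMA sequences with a common order. Scalar densities with several singularities are covered by Deift, Its and Krasovsky \cite{DIK}; see also the survey \cite{BG}. For the minimax problem, results about one density give only lower bounds, because the worst density changes with the estimate. We know of no earlier work that finds the corresponding correction to the minimax error.

In this article we prove that the minimax error $\Delta_n$ from $n$ observed increments satisfies
\begin{equation}\label{main}
\Delta_n=\Delta_\infty+\frac1n\sum_\nu d_\nu^2\,\sigma(\nu)+o(1/n).
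\end{equation}
The theorems of \cite{LM} concern the first term. In the second term, $\sigma$ is the error spectral density of their infinite-past problem and the exponents $d_\nu$ are read off the class by the rule \eqref{eff}. In particular, contamination does not change the relative cost of long memory in one-step forecasting, while any amount of it removes the $1/n$ cost of antipersistence.

The precise statement is Theorem \ref{T:main}. It needs the summability condition \eqref{sum} and a nondegenerate class defined by functions of fractional type (Definition \ref{frac}). These assumptions suffice for all sixteen classes in the scalar case and for thirteen in the vector case. The other three need the conditions listed in (A2). The least favourable density is not assumed to be minimal.

Several ideas in the proof are classical. Least favourable densities obtained by clipping appear in \cite{Hosoya,Franke}. The positivity of the product of an extremal function and its dual is standard in Hardy spaces \cite[Ch.~8]{Duren}. Rescaling polynomial approximation near a singularity goes back to Bernstein (see \cite{Lubinsky}), and our use of Poisson means follows Sarason \cite{Sarason}. The main step is to construct one finite filter whose error is controlled over the whole class to within $o(1/n)$.

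Section \ref{S:seq} describes the model, and Section \ref{S:proj} states the forecasting problem in the spectral domain. Section \ref{S:frac} gives general conditions under which \eqref{main} holds. Section \ref{S:ex} evaluates the correction in special models. Section \ref{S:mm} contains the main theorem and verifies the conditions for each class. The result of Section \ref{S:frac} is proved in the Appendix.

\section{Sequences with periodically stationary GM increments}\label{S:seq}

\subsection{Definition and spectral density}

We write $z=e^{i\lambda}$ and $\oint f=(2\pi)^{-1}\int_{-\pi}^\pi f\,d\lambda$, and identify functions of $z$ with periodic functions of $\lambda$. Hardy spaces $H^p$ are understood entrywise. Pointwise relations and limits hold outside null sets. We use Smirnov's theorem: a function in some $H^p$, $p>0$, with integrable boundary values belongs to $H^1$ \cite[Ch.~2]{Duren}.

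Let $\zeta(m)$ be a complex-valued sequence, let $T\ge1$ be its period, and put $\vec\xi(m)=(\zeta(mT+p-1))_{p=1}^T$. With the backward shift $B$ and positive integers $\mu_j,s_j,R_j$, the GM increment is
\[
X(m)=\prod_{j=1}^r(1-B^{\mu_js_j})^{R_j}\vec\xi(m).
\]
As in \cite{LM}, we assume that $X$ is centred and stationary, with $\mathsf EX(m+k)X(m)^*=\oint e^{ik\lambda}f_X(\lambda)$. In the notation of that paper, $f_X=|\chi|^2|\beta|^{-2}f$. We call
\[
w(\lambda)=f_X(-\lambda)^\top
\]
the density of the increments. For real sequences $w=f_X$.

\subsection{Densities of fractional type}

\begin{defn}\label{frac}
A scalar or matrix function $a$ is of \emph{fractional type} if
\[
a(\lambda)=\prod_\nu|1-ze^{-i\nu}|^{-2d_\nu(a)}K_a(\lambda),
\]
where the product is over finitely many $\nu\in(-\pi,\pi]$, the numbers $d_\nu(a)$ lie in $(-1/2,1/2)$, and $K_a$ is absolutely continuous on the circle and positive definite at every point. At other frequencies we put $d_\nu(a)=0$.
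\end{defn}

The fractional multi-seasonal densities of \cite[Theorem 4.1]{LM} are of this type when their short memory factor is absolutely continuous, for example rational.

\section{Hilbert space projection method for a finite record}\label{S:proj}

Let $n_0=\sum_j\mu_js_jR_j$. By \cite[Lemma 3.1]{LM}, the functional $A\vec\xi=\sum_{k\ge0}\vec a(k)^\top\vec\xi(k)$ is written as
\[
A\vec\xi=\sum_{k\ge0}\vec b(k)^\top X(k)-V\vec\xi,\qquad
\vec b(k)=\sum_{m\ge0}e_m\vec a(k+m).
\]
Here $\sum_me_mx^m=\prod_j(1-x^{\mu_js_j})^{-R_j}$, and $V\vec\xi$ is a fixed linear combination of $\vec\xi(-n_0),\dots,\vec\xi(-1)$. Throughout the article we assume
\begin{equation}\label{sum}
0<\sum_{k\ge0}(k+1)|\vec b(k)|<\infty .
\end{equation}
The functional has \emph{horizon} $N$ if $\vec b(k)=0$ for $k>N$.

Observing $\vec\xi(-n-n_0),\dots,\vec\xi(-1)$ gives $n$ increments. We consider the estimates of \cite{LM} that use only these data, namely $\sum_{k=1}^n\vec h(k)^\top X(-k)-V\vec\xi$. The mean square error of such an estimate is $\oint g^*wg$, where
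\[
g(z)=b(z)-\sum_{k=1}^n\vec h(k)z^k,\qquad b(z)=\sum_{k\ge0}\vec b(k)z^{-k}.
\]
Let $\G_n$ be the set of these error filters, and let $\G_\infty(w)$ be the closure of $\G=\bigcup_n\G_n$ in $L_2(w)$. For a class $\D$ of densities put
\[
J(g)=\sup_{w\in\D}\oint g^*wg,\qquad \Delta_n=\inf_{\G_n}J,\qquad
\Delta_\infty=\inf\Big\{J(g):g\in\bigcap_{w\in\D}\G_\infty(w)\Big\}.
\]
Thus $\Delta_\infty$ is the minimax error of \cite{LM}.

\begin{defn}
A pair $(g,w^0)$ is a \emph{saddle point} if $w^0\in\D$, $g\in\bigcap_{w\in\D}\G_\infty(w)$, $g-b\in zH^1$, and
\[
J(g)=\oint g^*w^0g=\min_{g'\in\G_\infty(w^0)}\oint g'^*w^0g'.
\]
We then put $\ell=w^0g$ and $\sigma=g^*w^0g$.
\end{defn}

At a saddle point $\Delta_\infty=\oint\sigma$. Up to the reflection $\lambda\mapsto-\lambda$, the function $\sigma$ is the spectral density, under $w^0$, of the errors obtained by moving the forecast origin. Below, a subscript $p$ denotes a block of coordinates.

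\begin{lem}\label{L:sigma}
At a saddle point $\ell^*\in H^1$. If $\sigma_p=\ell_p^*g_p$ is real and integrable, then it is continuous and
\begin{equation}\label{orth}
\oint m\,\ell_p^*g'_p=\oint m\,\sigma_p\qquad(m\in H^\infty,\ g'\in\G).
\end{equation}
For horizon $N$, it is a trigonometric polynomial of degree at most $N$. These statements apply in particular to $\sigma$.
\end{lem}

\begin{proof}
The projection conditions $\oint z^k\ell^*=0$, $k\ge1$, give $\ell^*\in H^1$. By Smirnov's theorem $\ell_p^*(g_p-g'_p)\in zH^1$, which proves \eqref{orth}. Take $g'=b$. The Fourier coefficient of $\sigma_p$ with index $-k\le0$ then equals that of $\ell_p^*b_p$, so its modulus is at most $\|\ell\|_1\sum_{j\ge k}|\vec b(j)|$. Since $\sigma_p$ is real, the remaining claims follow from \eqref{sum}.
\end{proof}

\section{Forecasting of fractional increments}\label{S:frac}

Let $\D$ be bounded in $L_1$ and contain a density with integrable inverse. Then $\sqrt J$ is a norm on bounded functions, and
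\begin{equation}\label{Jnorm}
c\|g'\|_1^2\le J(g')\le C\|g'\|_\infty^2 .
\end{equation}
Let $(g,w^0)$ be a saddle point. Given a finite, possibly empty, set $\M$ of frequencies and numbers $0<|d_\nu|<1/2$, put
\[
\Theta(z)=\prod_{\nu\in\M}(1-ze^{-i\nu})^{-d_\nu},\qquad y=\Theta g,\qquad \eta=\ell/\overline\Theta .
\]
The first three conditions describe the saddle point and bound $J$ from below.

\begin{itemize}
\item[(L1)] The function $y$ is bounded.
\item[(L2)] There are a partition of the coordinates into blocks and seminorms $N_p(\lambda,\cdot)$ such that $\sigma_p=\ell_p^*g_p\ge0$, $|\ell_p^*x_p|\le\sqrt\sigma\,N_p(\lambda,x_p)$, and $J(g')\ge\oint(\sum_pN_p(\lambda,g'_p))^2$ for $g'\in\G$.
\item[(L3)] Let $\lambda\to\nu\in\M$. If $\sigma_p(\nu)=0$, then $y_p\to0$. If $\sigma_p(\nu)>0$, then $N_p(\lambda,x_p)\ge c|\Theta x_p|$ near $\nu$, and $\eta_p=Ky_p+o(1)$ for a constant matrix $K>0$.
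\end{itemize}

The other three bound $J$ from above. They involve a subspace $\V\subset\mathbb C^T$ containing the values of $g$, and a function $\varphi(\lambda,x)\in[0,\infty]$ that is convex and lower semicontinuous in $x\in\V$, with $\varphi(\lambda,0)=0$. Write $\varphi_0(\lambda)=\varphi(\lambda,g(\lambda))$.

\begin{itemize}
\item[(L4)] The function $\varphi_0$ is bounded, and $J(g')-J(g)\le\oint[\varphi(\lambda,g')-\varphi_0]$ for all bounded measurable $\V$-valued $g'$.
\item[(L5)] For each $\nu\in\M$ there is a norm $|\cdot|_\nu$ such that, as $\lambda\to\nu$,
\[
\varphi_0(\lambda)\to\sigma(\nu),\qquad \varphi(\lambda,x)=|\Theta x|_\nu^2+o(1+|\Theta x|^2).
\]
The second relation is required uniformly in $x$ if $d_\nu<0$, and only as $(\lambda,x)\to(\nu,0)$ if $d_\nu>0$.
\item[(L6)] There are finitely many functions $a_j$ of fractional type and Hermitian-valued functions $Z_j$ such that
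\[
\varphi(\lambda+\theta,g(\lambda))\le\sum_j\Tr[a_j(\lambda+\theta)Z_j(\lambda)]+C\theta^2|\Theta(\lambda+\theta)|^2,
\]
with equality for $\theta=0$. Each product $\|a_j(\lambda)\|\,\|Z_j(\lambda)\|$ is bounded. Each $Z_j$ is bounded outside every neighbourhood of $\M$ and vanishes near those poles of $a_j$ that are not in $\M$.
\end{itemize}

Fix an even Schwartz function $\kappa\ge0$ on $\mathbb R$ with integral $1$ and with Fourier transform supported in $[-1,1]$. Put $\kappa_n(\theta)=n\kappa(n\theta)$.

\begin{thm}\label{T:loc}
Under these assumptions and (L1)--(L6), formula \eqref{main} holds with the sum over $\M$. For every $\epsilon>0$ there are $\phi_\nu\in C_c^\infty(0,1)$ and bounded sequences of vectors $c_{\nu,n}$ such that the filters
\begin{equation}\label{filter}
g_n=b+\kappa_n*(g-b)+\sum_{\nu\in\M}n^{-1-d_\nu}\sum_{j=1}^n\phi_\nu(j/n)e^{ij(\lambda-\nu)}c_{\nu,n}\in\G_n
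\end{equation}
satisfy $\limsup_n n(J(g_n)-\Delta_n)\le\epsilon$.
\end{thm}

\begin{proof}
See the Appendix.
\end{proof}

\begin{cor}\label{C:known}
If $\D=\{w\}$ and $w$ is of fractional type, then \eqref{main} holds with $d_\nu=d_\nu(w)$.
\end{cor}

\begin{proof}
Since $w^{-1}$ is integrable, the optimal filter $g$ and $w$ form a saddle point. We have $y^*K_wy=\sigma$, which is continuous, and $\eta=K_wy$. Hence (L1)--(L6) hold with one block, $N_1^2=\varphi=x^*wx$, $a_1=w$ and $Z_1=gg^*$.
\end{proof}

\begin{rem}
Continuity of $K_w$ would not suffice. Let $T=1$, $b=1$ and $w=|1+\epsilon\sum_{j\ge1}2^{-j/4}z^{2^j}|^{-2}$ with small $\epsilon>0$. Then $\Delta_n-\Delta_\infty\asymp\sum_{2^j>n}2^{-j/2}\asymp n^{-1/2}$.
\end{rem}

\section{Examples for some special models}\label{S:ex}

In two cases the sum in \eqref{main} can be found without knowing $\sigma$. Both use only Lemma \ref{L:sigma}, so they apply to every class for which \eqref{main} holds.

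\begin{exa}\label{E:one}
For horizon $0$ we have $\sigma\equiv\Delta_\infty$, and therefore
\begin{equation}\label{onestep}
\Delta_n/\Delta_\infty=1+n^{-1}\sum_\nu d_\nu^2+o(1/n).
\end{equation}
If the exponents are those of $\prod_j|1-z^{s_j}|^{-2D_j}$, then $d_\nu$ is the sum of the $D_j$ for which $e^{is_j\nu}=1$. Thus $\sum_\nu d_\nu^2=\sum_{i,j}D_iD_j\gcd(s_i,s_j)$.
\end{exa}

\begin{exa}\label{E:season}
Let the exponents be those of $|1-z^s|^{-2D}$, and let the horizon be $N<s$. The average of $\sigma$ over the $s$th roots of unity is then $\oint\sigma$. Hence $\Delta_n/\Delta_\infty=1+sD^2/n+o(1/n)$ for every such functional.
\end{exa}

\section{Minimax (robust) forecasting from a finite record}\label{S:mm}

Let $\Pp w$ be one of
\[
w,\qquad \Tr w,\qquad \operatorname{diag}(w_{11},\dots,w_{TT}),\qquad \Tr(B_1w),
\]
where $B_1$ is a fixed positive definite matrix. We call these the matrix, trace, diagonal and weighted trace types. In terms of densities $w\ge0$, the sixteen classes of \cite{LM} are the four types of
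\begin{align*}
\D_0&=\{w:\textstyle\oint\Pp w=q\},\\
\D_V^U&=\{w:v\le\Pp w\le u,\ \textstyle\oint\Pp w=q\},\\
\D_\varepsilon&=\{w:v\le\Pp w,\ \textstyle\oint\Pp w=q\},\\
\D_{1\delta}&=\{w:\textstyle\oint|\Pp w-v|\le\delta\text{ in each entry of }\Pp w\}.
\end{align*}
For a nominal density $w_1$, one has $v=(1-\varepsilon)\Pp w_1$ in $\D_\varepsilon$ and $v=\Pp w_1$ in $\D_{1\delta}$. We make the following assumptions.

\begin{itemize}
\item[(A1)] The functions $v\le u$ are of fractional type. The class is nondegenerate: $q>0$, $\oint v<q$ and $q<\oint u$ whenever these quantities occur, and all radii $\delta$ are positive.
\item[(A2)] If $T\ge2$, three classes satisfy further conditions.
\begin{itemize}
\item[(a)] Diagonal $\D_V^U$: the horizon is finite.
\item[(b)] Matrix $\D_V^U$: the exponents of $v$ and $u$ coincide, $K_u-K_v$ is Lipschitz and positive definite, and some $w\in\D$ satisfies $v<w<u$ on a set of positive measure.
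\item[(c)] Matrix $\D_{1\delta}$: the horizon is finite, no coordinate of $b$ is identically zero, and $\sum_{i,j}\delta_{ij}<\oint\lambda_{\min}(v)$.
\end{itemize}
\end{itemize}

Writing $\med$ for the median of three numbers, define
\begin{equation}\label{eff}
d_\nu=\begin{cases}
0&\text{for }\D_0,\\
\med(d_\nu(v),0,d_\nu(u))&\text{for }\D_V^U,\\
\max(d_\nu(v),0)&\text{for }\D_\varepsilon\text{ and }\D_{1\delta}.
\end{cases}
\end{equation}

\begin{thm}\label{T:main}
Let $\D$ be one of the sixteen classes, and assume \eqref{sum}, (A1) and (A2). Then there is a saddle point $(g,w^0)$, the function $\sigma=g^*w^0g$ is continuous, and, with the exponents \eqref{eff},
\[
\Delta_n=\oint\sigma+\frac1n\sum_\nu d_\nu^2\,\sigma(\nu)+o(1/n).
\]
For each $\epsilon>0$, filters of the form \eqref{filter} attain $\Delta_n$ to within $\epsilon/n$ for all large $n$.
\end{thm}

\begin{cor}
Under the assumptions of Theorem \ref{T:main} the following hold.
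\begin{enumerate}
\item For horizon $0$, formula \eqref{onestep} holds. Its coefficient does not depend on $\varepsilon$, $\delta$, $q$ or the short memory factors.
\item For horizon $N$, the excess $\Delta_n-\Delta_\infty$ has exact order $1/n$ if more than $N$ of the $d_\nu$ are nonzero.
\item The excess is $o(1/n)$ in $\D_0$, and also in $\D_\varepsilon$ and $\D_{1\delta}$ when $v$ has no poles.
\end{enumerate}
\end{cor}

\begin{proof}
For the second statement, $\oint\sigma>0$ by \eqref{Jnorm}, and a nonzero nonnegative trigonometric polynomial of degree at most $N$ has at most $N$ zeros. The others are immediate.
\end{proof}

For instance, let the nominal density have the factor $|1-z|^{-1}|1-z^{52}|^{0.4}$. Its exponent is $0.3$ at the origin and $-0.2$ at $51$ other frequencies. The coefficient in \eqref{onestep} is $2.13$ if the density is known. It is $0.09$ in every contamination class satisfying (A1).

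We now prove Theorem \ref{T:main}. The first step is a standard minimax argument; compare \cite{Franke,VP}.

\begin{lem}\label{L:saddle}
Under (A1) and (A2) each class has a saddle point. Outside the band classes it can be chosen with $g-b\in zH^\infty$.
\end{lem}

\begin{proof}
We use two classical results. Fan's theorem \cite{Fan} allows $\inf$ and $\max$ to be exchanged for a function that is convex in the first variable, and concave and continuous in the second on a compact convex set. The Kolmogorov--Krein theorem \cite[Ch.~4]{Hoffman} says that, for a finite positive measure $\mu$ with singular part $\mu_s$, the closed span of $z,z^2,\dots$ in $L_2(\mu)$ contains $L_2(\mu_s)$.

By the first result, the weak-$*$ closure of $\D$ contains a matrix measure $\mathfrak m$ with $\inf_{\G}\int g'^*\,d\mathfrak m\,g'=\inf_\G J$. By the second, applied to $\Tr\mathfrak m$, deleting the singular part of $\mathfrak m$ does not change this infimum. The remaining density satisfies the pointwise constraints of the class. It also satisfies the $L_1$ constraints, since total variation is lower semicontinuous. If the class prescribes $\oint\Pp w$, add the deleted mass as a constant matrix; in band classes this mass is zero. We obtain $w^0\in\D$ with $\inf_\G\oint g'^*w^0g'=\inf_\G J$.

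A band class contains a density $w\ge c\|u\|I$. In the matrix type with $T\ge2$ this follows from (A2b). Otherwise take a diagonal $w$ for which each entry of $\Pp w$ is a convex combination of those of $v$ and $u$ with constant weights. Hence $J(g')\asymp\oint\|u\|\,|g'|^2$. In the other classes a fixed positive definite mass can be spread over any set of positive measure, so $J(g')\asymp\|g'\|_\infty^2$.

A minimizing sequence for $J$ in $\G$ therefore has a subsequence that converges weakly in $L_2(\|u\|)$, respectively weak-$*$ in $L_\infty$, to some $g$. It converges weakly in $L_2(w)$ for every $w\in\D$. Thus $g\in\bigcap_w\G_\infty(w)$ and $J(g)\le\inf_\G J$. Finally $g-b$ lies in $zH^1$, because $1/\|u\|$ is integrable, respectively in $zH^\infty$.
\end{proof}

\subsection{The classes $\D_0$}

By \eqref{sum} and dominated convergence,
\begin{equation}\label{bsmooth}
\|b-\kappa_n*b\|_\infty\le C\sum_k|\vec b(k)|\min(1,k/n)^2=o(1/n).
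\end{equation}
If $w\in\D_0$, then $\kappa_n*w\in\D_0$. Jensen's inequality gives
\[
\oint(\kappa_n*g)^*w(\kappa_n*g)\le\oint g^*(\kappa_n*w)g\le J(g).
\]
Hence $J(b+\kappa_n*(g-b))\le\Delta_\infty+o(1/n)$, which proves the theorem for these classes.

For the other classes we verify (L1)--(L6) with $\M=\{\nu:d_\nu\ne0\}$.

\subsection{The classes $\D_V^U$, $\D_\varepsilon$, $\D_{1\delta}$ of trace and diagonal types}

The substitution $w\mapsto B_1^{1/2}wB_1^{1/2}$, $g\mapsto B_1^{-1/2}g$ reduces the weighted trace to the trace. For $T=1$ all types reduce to the trace type. Use one block in the trace type and $T$ blocks in the diagonal type. The constraints then concern the block traces $\omega_p=\Tr w_{pp}$. For given $\omega$, the largest value of $x^*wx$ is $N_\omega(x)^2$, where
\[
N_\omega(x)=\sum_p\sqrt{\omega_p}\,|x_p|.
\]
Indeed, this is an upper bound by the triangle inequality, and a matrix of rank one attains it. The function $N_\omega(x)^2$ is concave and increasing in $\omega$. So $\D_{1\delta}$ has the same $J$ as its subclass $\D_\varepsilon$ with $q=\oint v+\delta$, and a saddle point of the subclass with $g-b\in zH^\infty$ serves for both. It remains to treat $\D_V^U$ and $\D_\varepsilon$. For the latter put $u_p=\infty$.

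\emph{The least favourable density.} Let $\omega$ now denote the block traces of $w^0$. Maximality of $w^0$ gives $\sigma=N_\omega(g)^2$. The Cauchy--Schwarz inequality gives $|\ell_p|\le\sqrt{\sigma\omega_p}$. Since $\sum_p\ell_p^*g_p=\sigma$, it follows that
\begin{equation}\label{sigmap}
\sigma_p=\sqrt{\sigma\omega_p}\,|g_p|\ge\omega_p|g_p|^2,\qquad
\ell_p=\frac{\sigma\omega_p}{\sigma_p}\,g_p\quad\text{where }\sigma_p>0 .
\end{equation}
Thus (L2) holds with $N_p=\sqrt{\omega_p}|x_p|$, and each $\sigma_p$ is continuous. If $b_p\equiv0$, then \eqref{orth} gives $\sigma_p=0$, and so $g_p=0$. Let $\V$ be the sum of the other blocks. From now on $p$ runs over those blocks.

Put $h_p=\sigma_p/\omega_p$. This is the derivative of $N_\omega(g)^2$ in $\omega_p$. By concavity and monotone convergence of difference quotients, $\sum_p\oint(\omega'_p-\omega_p)h_p\le0$ for all admissible $\omega'$. The sets $\{\omega_p<u_p\}$ and $\{\omega_p>v_p\}$ have positive measure by (A1). Let $\Lambda_p$ be the essential supremum of $h_p$ on the first set. It is at most the essential infimum on the second, since otherwise moving a little mass would violate the last inequality.

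We claim that $\Lambda_p>0$. In $\D_\varepsilon$ the first set is the whole circle and $g_p\not\equiv0$. In $\D_V^U$ we have $g_p\ne0$ almost everywhere. For finite horizon $N$ this holds because $z^Ng_p\in H^1$. For one block it holds because $|\ell|=\omega|g|$ and $\ell^*\in H^1$. This proves the claim, and we obtain
\begin{equation}\label{clip}
\omega_p=\med(v_p,\sigma_p/\Lambda_p,u_p),\qquad
|g_p|^2\le h_p=\med(\sigma_p/u_p,\Lambda_p,\sigma_p/v_p).
\end{equation}

\emph{Conditions (L1) and (L3).} By \eqref{clip} and \eqref{eff}, $h_p\le C|\Theta|^{-2}$, which gives (L1). If $\nu\in\M$ and $\sigma_p(\nu)=0$, the same formula gives $|\Theta|^2h_p\to0$ at $\nu$. If $\sigma_p(\nu)>0$, then near $\nu$ we have $\omega_p=v_p$ for $d_\nu>0$ and $\omega_p=u_p$ for $d_\nu<0$. So $\omega_p/|\Theta|^2$ has a positive limit, and (L3) follows from \eqref{sigmap}.

\emph{Conditions (L4)--(L6).} Put
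\[
\varphi(\lambda,x)=\sup_{v(\lambda)\le\omega'\le u(\lambda)}\Big[N_{\omega'}(x)^2-\sum_p\Lambda_p(\omega'_p-v_p(\lambda))\Big].
\]
Concavity and homogeneity give $N_{\omega'}(g)^2\le\sum_p\omega'_ph_p$. Hence
\begin{equation}\label{major}
\varphi(\lambda',g(\lambda))\le\sum_p\big[v_p(\lambda')\min(h_p(\lambda),\Lambda_p)+u_p(\lambda')(h_p(\lambda)-\Lambda_p)_+\big],
\end{equation}
where the second term is absent in $\D_\varepsilon$. For $\lambda'=\lambda$, the choice $\omega'=\omega$ gives equality. So $\varphi_0=\sigma-\sum_p\Lambda_p(\omega_p-v_p)$, and (L4) follows because the integrals of the block traces are fixed.

For $\lambda'=\lambda$, each product in \eqref{major} is at most $\sigma_p$. The poles of $v_p$ lie in $\M$, and $(h_p-\Lambda_p)_+$ vanishes near the poles of $u_p$. Together with $h_p\le C|\Theta|^{-2}$, this proves (L6).

If $d_\nu<0$, then $u\to0$ at $\nu$, so $\varphi=N_u(x)^2+o(1)$ and $\varphi_0\to\sigma(\nu)$. If $d_\nu>0$, then $\omega=v$ and $\varphi_0=\sigma$ near $\nu$. Put $\alpha=\sum_p|x_p|^2/\Lambda_p$ and $s=\sum_p\Lambda_p(\omega'_p-v_p)$. Then $N_{\omega'}(x)\le N_v(x)+\sqrt{s\alpha}$. Maximizing over $s$ gives
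\[
N_v(x)^2\le\varphi(\lambda,x)\le N_v(x)^2/(1-\alpha)\qquad(\alpha<1).
\]
This proves (L5), and with it the theorem for these nine classes.

\begin{rem}
In the trace type $g\neq0$ and $g^*w^0g=|g|^2\Tr w^0$ almost everywhere, so $w^0$ has rank one. For $T\ge2$ it therefore cannot satisfy the minimality condition $\oint\Tr(w^0)^{-1}<\infty$.
\end{rem}

\subsection{The class $\D_V^U$ of matrix type}

In all matrix classes we use one block and $N_1(\lambda,x)^2=x^*w^0x$. Then (L2) is immediate.

Here $w^0\asymp|\Theta|^2I$, so $|y|^2\le C\sigma$. This gives (L1), and all of (L3) except the relation between $\eta$ and $y$. By (A2b), $q$ is an interior point of $\{\oint w:v\le w\le u\}$. The maximum of $\oint g^*wg$ is a concave function of the prescribed integral, and we let $\Lambda$ be a supergradient at $q$. Then $w^0(\lambda)$ maximizes $\Tr w(gg^*-\Lambda)$ over $v(\lambda)\le w\le u(\lambda)$. Put $E=(K_u-K_v)^{1/2}$ and
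\begin{gather*}
\Phi(\lambda,H)=\max_{K_v\le K\le K_u}\Tr KH=\Tr K_vH+\Tr(EHE)_+,\\
\varphi(\lambda,x)=|\Theta|^2[\Phi(\lambda,xx^*-\Lambda)-\Phi(\lambda,-\Lambda)].
\end{gather*}
Then $x^*vx\le\varphi\le x^*ux$, and (L4) holds.

If $d_\nu<0$, then $\varphi=x^*ux+O(|\Theta|^2)$. To treat $d_\nu>0$, let $|x|=1$. As $s\downarrow0$, the quotient $[\Phi(\lambda,sxx^*-\Lambda)-\Phi(\lambda,-\Lambda)]/s$ decreases to $x^*(K_v+E\Pi E)x$, where $\Pi$ is the spectral projection of $-E\Lambda E$ for $[0,\infty)$. The inertia of $E\Lambda E$ is constant, so $\Pi$ is continuous in $\lambda$. By Dini's theorem the convergence is uniform. In both cases the expansion of $\varphi$ in (L5) therefore holds, with $|x|_\nu^2=x^*Kx$ for a constant $K>0$.

The maximality of $w^0(\lambda)$ gives $\varphi(\lambda,x)-\varphi_0\ge2\re\ell^*(x-g)$. So $2\eta$ is a subgradient of $\varphi(\lambda,\cdot/\Theta)$ at $y$. These convex functions converge locally uniformly to $x^*Kx$ as $\lambda\to\nu$. Hence $\eta=Ky+o(1)$ and $\sigma=\eta^*y=\varphi_0+o(1)$, which completes (L3) and (L5).

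The matrix $Y(\lambda,H)=E^{-1}(EHE)_+E^{-1}$ minimizes $\Tr E^2Y$ over the set $\{Y\ge0,\ Y\ge H\}$, which does not depend on $\lambda$. Put $Y_0(\lambda)=Y(\lambda,-\Lambda)$ and $Z=Y(\lambda,gg^*-\Lambda)-Y_0$. The positive part of a Hermitian matrix is a Lipschitz function of it. Thus $Y_0$ is Lipschitz and $\|Z\|\le C|g|^2$. With primes denoting values at $\lambda+\theta$,
\[
\varphi(\lambda+\theta,g(\lambda))\le g^*v'g+\Tr(u'-v')Z+|\Theta'|^2\Tr E'^2(Y_0-Y_0').
\]
Minimality of $Y_0$ gives $\Tr E^2(Y_0-Y_0')\le0$. So the last trace is at most $\Tr(E'^2-E^2)(Y_0-Y_0')=O(\theta^2)$. This proves (L6).

\subsection{The class $\D_\varepsilon$ of matrix type}

Since $q-\oint v>0$, there is again a multiplier $\Lambda$ such that $w^0$ maximizes $\oint\Tr w(gg^*-\Lambda)$ over $w\ge v$. Therefore
\[
gg^*\le\Lambda,\qquad \Tr(w^0-v)(\Lambda-gg^*)=0 .
\]
Let $\V$ be the range of $\Lambda$. Put $\varphi(\lambda,x)=x^*vx$ if $xx^*\le\Lambda$, and $\varphi=\infty$ otherwise. Then (L4) holds.

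The function $g$ is bounded and $g^*vg\le\sigma$. This gives (L1), and (L6) with $a_1=v$ and $Z_1=gg^*$. It also shows that $g\to0$ at each pole of $v$. Near a pole we thus have $gg^*\le\Lambda-gg^*$, and hence $(w^0-v)g=0$. So $\ell=vg$ and $\varphi_0=\sigma$ there. Together with $w^0\ge v$, this gives (L3) and (L5).

\subsection{The class $\D_{1\delta}$ of matrix type}

The density $v$ satisfies the constraints strictly. By the Lagrange multiplier theorem there are numbers $\Lambda_{ij}=\Lambda_{ji}\ge0$, satisfying complementary slackness, such that $w^0(\lambda)$ attains for $x=g(\lambda)$ the supremum
\[
\varphi(\lambda,x)=\sup_{w\ge0}\Big[x^*wx-\sum_{i,j}\Lambda_{ij}|w_{ij}-v_{ij}(\lambda)|\Big].
\]
In particular $\varphi_0\le\sigma$, and (L4) holds. The sum is the maximum of $\Tr Z(w-v)$ over Hermitian $Z$ with $|Z_{ij}|\le\Lambda_{ij}$. The minimax theorem gives
\[
\varphi(\lambda,x)=\min\{\Tr v(\lambda)Z:\ Z\ge xx^*,\ |Z_{ij}|\le\Lambda_{ij}\},
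\]
where $\min\emptyset=\infty$. Let $Z(\lambda)$ be a measurable minimizer for $x=g(\lambda)$. Then $w^0(Z-gg^*)=0$, and $w^0_{ij}=v_{ij}$ wherever $|Z_{ij}|<\Lambda_{ij}$. The function $Z$ is bounded and $g^*vg\le\Tr vZ\le\sigma$. This gives (L1), and (L6) with $a_1=v$ and $Z_1=Z$.

By (A2c), $w^0$ is invertible on a set of positive measure, since otherwise $\lambda_{\min}(v)\le\sum_{i,j}|w^0_{ij}-v_{ij}|$ almost everywhere. On that set $Z=gg^*$. Each coordinate of $z^Ng$ is a nonzero $H^1$ function, so all $\Lambda_{ij}$ are positive. Hence $\varphi=x^*vx$ for small $x$. Since $Z\to0$ at the poles of $v$, we have $w^0=v$ near them. Conditions (L3) and (L5) follow, and the proof of Theorem \ref{T:main} is complete.

\section{Conclusions}

Under \eqref{sum}, (A1) and (A2), we have found the cost of a finite record in the minimax forecasting problems of \cite{LM}. To first order, it is a sum of contributions from single frequencies, and it has the same form in all sixteen classes. It is attained, to any prescribed accuracy in the constant, by tapering the infinite-past minimax filter and adding one correction at each frequency with $d_\nu\ne0$.

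We do not know whether (A2) can be removed, and we give no rate for the remainder. In the matrix and diagonal types the memory parameters must be common to all components. In the trace types only the traces of the defining densities are restricted.

\appendix
\section{Proofs}

A tempered function on $\mathbb R$ has spectrum in $S$ if it equals $\int e^{ist}\phi(s)\,ds$ for a distribution $\phi$ supported in $S$. Let $\mathcal E$ consist of the continuous functions of polynomial growth with spectrum in $[0,1]$. For $|d|<1/2$, using principal powers, put
\[
Q(d)=\inf_{F\in\mathcal E}\frac1{2\pi}\int_{\mathbb R}|(-it)^{-d}F(t)-1|^2\,dt .
\]

\begin{lem}\label{L:local}
The number $Q(d)$ is finite. For each $\epsilon>0$ there is $\phi\in C_c^\infty(0,1)$ such that, with $H(t)=\int e^{ist}\phi(s)\,ds$ and $F=\kappa*(-it)^d+H$,
\[
\frac1{2\pi}\int_{\mathbb R}\big(|(-it)^{-d}F(t)|^2-1\big)\,dt\le Q(d)+\epsilon .
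\]
The integral converges absolutely.
\end{lem}

\begin{proof}
The function $(-it)^d$ has spectrum in $[0,\infty)$, so $F_0=\kappa*(-it)^d\in\mathcal E$. Since $\kappa$ is even, $(-it)^{-d}F_0-1=O(t^{-2})$ at infinity. Thus $Q(d)<\infty$.

Every competitor with a finite integral is $F_0+H_0$ with $H_0\in\mathcal E\cap L_2(|t|^{-2d})$. Let $\gamma$ be the characteristic function of a smooth probability density compactly supported in $(0,1)$. The functions $H_0((1-s)t)\gamma(st)$ have the form required of $H$. As $s\downarrow0$ they converge to $H_0$ in $L_2(|t|^{-2d})$, by continuity of dilations and dominated convergence. So $Q(d)$ is approached by functions $F$ of the stated form.

For such $F$, the function $G=(-it)^{-d}F-1$ lies in $L_1\cap L_2$. It extends analytically to the upper half-plane, with polynomial growth and an integrable singularity at $0$. Its spectrum is therefore in $[0,\infty)$. Its Fourier transform is continuous, so $\int G=0$. Hence $\int(|1+G|^2-1)=\int|G|^2$.
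\end{proof}

\medskip\noindent\emph{Proof of Theorem \ref{T:loc}.}
We first prove the theorem with $Q(d_\nu)$ in place of $d_\nu^2$. It suffices to establish the asymptotic bounds along a subsequence of any given sequence of values of $n$. For $\nu\in\M$ there is a constant $\vartheta_\nu\ne0$ such that, uniformly for bounded $t\neq0$,
\begin{equation}\label{scale}
\Theta(\nu+t/n)=\vartheta_\nu n^{d_\nu}(-it)^{-d_\nu}(1+o(1)).
\end{equation}

\emph{Step 1: $y$ is nearly constant at the scale $1/n$.}
Fix $\nu\in\M$, and let $P_n$ be the Poisson mean at the point $(1-1/n)e^{i\nu}$. If an integrable function $f$ tends to $0$ at $\nu$, then $P_nf\to0$.

Consider a block with $\sigma_p(\nu)>0$ and omit its subscript. Put $y_1=\Theta(b-b(e^{i\nu}))$. Since $b$ is Lipschitz, the integrable functions $y_1$ and $\eta^*y_1$ tend to $0$ at $\nu$. We have $\ell\in L_2$ because $|\ell|^2\le C\|w^0\|$, and $\Theta^{\pm1}\in H^2$. By Smirnov's theorem the functions $\eta^*$, $y-y_1$ and $\eta^*(y-y_1)$ belong to $H^1$. Therefore
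\[
P_n(\eta^*y)=(P_n\eta)^*P_ny+o(1).
\]
Substituting $\eta=Ky+o(1)$ gives $P_n[(y-P_ny)^*K(y-P_ny)]\to0$.

In the other blocks $y_p\to0$. So along a subsequence the full vectors $P_ny$ converge to some $y_\nu\in\V$, and $y(\nu+t/n)\to y_\nu$ locally in measure. In blocks with $\sigma_p(\nu)>0$, the function $\eta_p(\nu+t/n)$ also converges locally in measure to a constant. By (L5), $|y_\nu|_\nu^2=\sigma(\nu)$.

\emph{Step 2: construction of the filter.}
Take $\phi_\nu,H_\nu,F_\nu$ from Lemma \ref{L:local} for $d=d_\nu$. Define $g_n$ by \eqref{filter} with $c_{\nu,n}=\vartheta_\nu^{-1}P_ny$. By Poisson summation, the term of \eqref{filter} belonging to $\nu$ is
\begin{equation}\label{bump}
n^{-d_\nu}\sum_{j\in\mathbb Z}H_\nu(n(\lambda-\nu+2\pi j))\,c_{\nu,n}.
\end{equation}
Let $\bar g_n$ be the sum of $\kappa_n*g$ and these terms. It takes values in $\V$, and $\|g_n-\bar g_n\|_\infty=o(1/n)$ by \eqref{bsmooth}.

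Choose $\rho_0>0$ so that the points of $\M$ and the singular frequencies of the $a_j$, when distinct, are more than $4\rho_0$ apart. Also require each $Z_j$ to vanish within $2\rho_0$ of the poles of $a_j$ outside $\M$. Put $\rho(\lambda)=\min(\rho_0,\operatorname{dist}(\lambda,\M))$ and
\[
\tilde g_n(\lambda)=\int_{|\theta|\le\rho(\lambda)/3}\kappa_n(\theta)g(\lambda-\theta)\,d\theta .
\]
For $r\ge\rho/3$, the mean of $|\Theta(\lambda)/\Theta(\lambda-\theta)|$ over $|\theta|\le r$ is at most $C(r/\rho)^{1/2}$. Sum over dyadic $r$, and use (L1) and the rapid decay of $\kappa$ and $H_\nu$. This gives
\begin{equation}\label{tail}
|\Theta\tilde g_n|\le C,\qquad|\Theta(\bar g_n-\tilde g_n)|\le C(n\rho)^{-2}\qquad(\rho\ge1/n).
\end{equation}

By (L5), the convex functions $\varphi(\lambda,\cdot/\Theta)$ are uniformly bounded on any given ball of $\V$ when $\lambda$ is close enough to $\M$. They are then uniformly Lipschitz on the ball of half the radius. Hence, for some $\rho_1\in(0,\rho_0)$,
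\begin{equation}\label{lip}
|\varphi(\lambda,\bar g_n)-\varphi(\lambda,\tilde g_n)|\le C(n\rho)^{-2}\qquad(1/n\le\rho<\rho_1).
\end{equation}
Let $\hat g_n$ equal $\bar g_n$ where $\rho<\rho_1$ and $\tilde g_n$ elsewhere. Then $\|g_n-\hat g_n\|_\infty=o(1/n)$. By \eqref{Jnorm} and (L4),
\begin{equation}\label{red}
J(g_n)-\Delta_\infty\le\oint[\varphi(\lambda,\hat g_n)-\varphi_0]+o(1/n),
\end{equation}
provided the integral stays bounded above, as Steps 3 and 4 will show.

Let $0\le\psi\le1$ be smooth, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. For fixed $R\ge1$ and large $n$, put $\tau(\lambda)=1-\sum_\nu\psi(n(\lambda-\nu)/R)$, with differences taken modulo $2\pi$. We split the integral in \eqref{red} with the weights $\tau$ and $1-\tau$. Constants below do not depend on $R$ or $n$.

\emph{Step 3: upper bound away from $\M$.}
If $|\theta|\le\rho(\lambda)/3$, then $|\theta|\le\rho(\lambda-\theta)/2$. Jensen's inequality, with $\varphi\ge0$ and $\varphi(\lambda,0)=0$, and a change of variable give
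\[
\oint\tau\varphi(\lambda,\tilde g_n)\le\oint\int_{|\theta|\le\rho/2}\kappa_n(\theta)\tau(\lambda+\theta)\varphi(\lambda+\theta,g(\lambda))\,d\theta .
\]
Write $\nabla_\theta f=f(\cdot+\theta)-f$ and $\nabla_\theta^2=\nabla_\theta+\nabla_{-\theta}$. By (L6) and the evenness of $\kappa$, the right side is at most
\begin{equation}\label{second}
\oint\tau\varphi_0+C\sum_j\oint\int_{|\theta|\le\rho/2}\kappa_n(\theta)\|Z_j\|\,\|\nabla^2_\theta(\tau a_j)\|\,d\theta+O(n^{-2}).
\end{equation}
For an absolutely continuous function $f$ we have $\|\nabla_\theta f\|_1=O(|\theta|)$ and $\|\nabla^2_\theta f\|_1=o(|\theta|)$. The second estimate follows from the continuity of translation of $f'$ in $L_1$.

Where $\rho=\rho_0$, the function $Z_j$ is bounded and $\tau=1$ at all points involved. If $Z_j(\lambda)\ne0$, these points stay away from the poles of $a_j$, and there $a_j$ is absolutely continuous. This region contributes $o(1/n)$ to the sum in \eqref{second}.

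The region $\rho<2R/(3n)$ contributes nothing. On the remaining region write $\tau a_j=sK_{a_j}$, with $s$ scalar. Then $|s^{(i)}|\le C\|a_j\|\rho^{-i}$ for $i\le2$. Since $\|a_j\|\|Z_j\|$ is bounded, the product rule gives
\[
\|Z_j\|\,\|\nabla^2_\theta(\tau a_j)\|\le C\Big[\frac{\theta^2}{\rho^2}+\frac{|\theta|}\rho\big(\|\nabla_\theta K_{a_j}\|+\|\nabla_{-\theta}K_{a_j}\|\big)+\|\nabla^2_\theta K_{a_j}\|\Big].
\]
Each of the first two terms contributes at most $C/(Rn)$, and the third contributes $o(1/n)$. Adding the error from \eqref{lip}, we obtain
\begin{equation}\label{far}
\limsup_n\ n\oint\tau[\varphi(\lambda,\hat g_n)-\varphi_0]\le C/R .
\end{equation}

\emph{Step 4: upper bound near $\M$.}
By Step 1, (L1) and \eqref{scale}, the functions $\vartheta_\nu n^{d_\nu}g(\nu+t/n)$ converge to $(-it)^{d_\nu}y_\nu$ locally in $L_1$. Their $L_1$ norms on $[-r,r]$ are at most $Cr^{3/2}$ for $r\ge1$. Convolving with $\kappa$ and using \eqref{bump}, we get
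\[
\vartheta_\nu n^{d_\nu}\hat g_n(\nu+t/n)\to F_\nu(t)y_\nu
\]
locally uniformly. In particular $\hat g_n(\nu+t/n)\to0$ if $d_\nu>0$. Now (L5) gives
\[
n\oint(1-\tau)[\varphi(\lambda,\hat g_n)-\varphi_0]\to\sum_\nu\frac{\sigma(\nu)}{2\pi}\int\psi(t/R)\big(|(-it)^{-d_\nu}F_\nu|^2-1\big)dt .
\]
Combine this with \eqref{red} and \eqref{far}, and let $R\to\infty$. The result is
\begin{equation}\label{upper}
\limsup_n n(J(g_n)-\Delta_\infty)\le\sum_\nu\sigma(\nu)(Q(d_\nu)+\epsilon).
\end{equation}

\emph{Step 5: lower bound.}
Now let $g_n\in\G_n$ satisfy $J(g_n)\le\Delta_n+n^{-2}$. By \eqref{upper}, $J(g_n)\le\Delta_\infty+C/n$. Put $M_n=\sum_pN_p(\lambda,g_{n,p})$. By (L2) and \eqref{orth}, $\oint\sqrt\sigma M_n\ge\oint\sigma$. Therefore $\oint(M_n-\sqrt\sigma)^2\le J(g_n)-\Delta_\infty$, and for every arc $I$,
\begin{equation}\label{arc}
\int_IM_n^2\,d\lambda\le C(|I|+1/n).
\end{equation}

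We suppress the blocks for which (L3) says nothing about $\eta_p$. Put
\[
m_{n,p}(z)=\Big(1+\frac Ln\sum_{\nu\in\M:\ \sigma_p(\nu)=0}\frac{e^{i\nu}+z}{e^{i\nu}-z}\Big)^{-1}.
\]
This function is analytic and bounded by $1$ in the disc. On the circle the sum is purely imaginary, so
\[
0\le1-\re m_{n,p}\le C\sum_{\nu\in\M:\ \sigma_p(\nu)=0}\min\Big(1,\frac{L}{n|\lambda-\nu|}\Big)^2 .
\]
Since $\sigma_p$ is continuous, $\oint\sigma_p(1-\re m_{n,p})=o(1/n)$ for fixed $L$. This remains true for some $L=L_n\to\infty$ with $L_n=o(n)$. Then $m_{n,p}(\nu+t/n)$ tends locally uniformly to $0$ if $\sigma_p(\nu)=0$, and to $1$ otherwise.

Let $S_n=\sum_pm_{n,p}\ell_p^*g_{n,p}$. Then $|S_n|\le\sqrt\sigma M_n$, and $\re\oint S_n=\Delta_\infty+o(1/n)$ by \eqref{orth}. Expanding the square, with $0/0=0$, gives
\begin{equation}\label{low}
\oint\frac{|S_n-\sigma|^2}{\sigma}\le J(g_n)-\Delta_\infty+o(1/n).
\end{equation}

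Fix $\nu\in\M$ with $\sigma(\nu)>0$. By \eqref{arc}, the terms of $S_n(\nu+t/n)$ with $\sigma_p(\nu)=0$ tend to zero locally in measure. For each other block put
\[
F_{n,p}(t)=\vartheta_\nu n^{d_\nu}\big[(g_{n,p}-b_p)(\nu+t/n)+b_p(e^{i\nu})\big].
\]
This function has spectrum in $[0,1]$. It differs from $\vartheta_\nu n^{d_\nu}g_{n,p}(\nu+t/n)$ by $O(n^{d_\nu-1}|t|)$. Moreover $\int_{-r}^r|F_{n,p}|\le Cr^2$ for $r\ge1$. For $r\le cn$ this follows from (L3), \eqref{arc} and the Cauchy--Schwarz inequality. For $r>cn$ it follows from $\|g_n\|_1\le C$, given by \eqref{Jnorm}.

Convolution with one fixed Schwartz function reproduces every function with spectrum in $[0,1]$. So $F_{n,p}$ and its derivative have polynomial bounds independent of $n$. A subsequence converges locally uniformly, and as tempered distributions, to a vector with entries in $\mathcal E$. By Step 1 and \eqref{scale}, $S_n(\nu+t/n)$ then converges locally in measure to $\sigma(\nu)(-it)^{-d_\nu}F(t)$ for some $F\in\mathcal E$. Apply Fatou's lemma to \eqref{low} on disjoint arcs around the points $\nu$. This gives
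\[
\liminf_n n(\Delta_n-\Delta_\infty)\ge\sum_\nu\sigma(\nu)Q(d_\nu).
\]
Together with \eqref{upper}, where $\epsilon$ is arbitrary, this proves both assertions with $Q(d_\nu)$ in place of $d_\nu^2$.

\emph{Step 6: the constant.}
Apply what has been proved to $T=1$, $b=1$ and $\D=\{|1-z|^{-2d}\}$. Conditions (L1)--(L6) were checked for this class in the proof of Corollary \ref{C:known}, and $\sigma\equiv\Delta_\infty=1$. So $n(\Delta_n-1)\to Q(d)$. For $|d|<1/2$, the partial autocorrelations of this density are $d/(k-d)$, $k\ge1$ \cite{Hosking}. The Durbin--Levinson formula gives
\[
\Delta_n=\prod_{k>n}\Big(1-\frac{d^2}{(k-d)^2}\Big)^{-1}=1+\frac{d^2}n+O(n^{-2}).
\]
Hence $Q(d)=d^2$. \hfill$\square$

\end{document}
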